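# A DIRECT PROOF OF LOCAL CONVERGENCE FOR THE STABLE BARRIER-PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Evtushenko and Zhadan on the barrier-projection method. The assumptions are theirs: a regular Kuhn–Tucker point with strict complementarity and the second-order sufficient condition, and barrier functions with a simple zero on the boundary. We write down a scalar product in which, near the solution, the velocity of the method makes a uniformly acute angle with the direction to the solution. Local exponential stability of the continuous method and local linear convergence of the discrete one then take one line each. The proof uses no eigenvalues and no theorem of stability theory. A supplementary argument with the same scalar product recovers the decay exponent and the stepsize bound of the original proof.

KEY WORDS: nonlinear programming, space transformation, barrier-projection method, Lyapunov function, Finsler's lemma, linear convergence

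## 1 INTRODUCTION

Our aim is to simplify the proof of the main convergence result of Evtushenko and Zhadan [6, Theorem 3.2]. Their method is a system of ordinary differential equations, integrated by Euler's scheme. The theorem says that a nondegenerate solution of the optimization problem is asymptotically stable for the system and attracts nearby iterates at a linear rate when the stepsize is small.

The idea is as follows. To first order, the residual of each active constraint decays at its own rate, whether the constraint is an equality or a bound. On the subspace where these residuals vanish, the multipliers drop out and the Hessian of the Lagrangian is positive. We therefore measure the distance to the solution in a norm which gives the residuals a large weight, and check that this distance decreases.

Systems of this kind for equality constraints were studied by Tanabe [11] and Yamashita [12]. The proof in [6] is spectral, as is the proof of exponential stability given by Allibhoy and Cortés [1] for the related safe gradient flow. Like [6], we differentiate the vector field at the solution, but there are three differences:

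1. The multipliers are not eliminated and the Jacobian matrix is not computed. Pseudoinverses and projectors do not appear.

2. One identity between quadratic forms replaces the block decomposition, the similarity transformation and the case analysis of eigenvectors.

3. Neither Lyapunov's linearization principle nor its discrete counterpart is needed. The only auxiliary result is a lemma with a two-sentence proof.

The tools themselves are classical. The lemma goes back to Finsler [7] and Debreu [5] and is familiar from augmented Lagrangians [3]. Our weights on the inactive coordinates are those of the Riemannian metric associated with such flows (see [2]). Combining Lyapunov functions with a large weight is a standard device for interconnected systems [8], and the estimate for the Euler step is the usual one for strongly monotone operators [13]. Explicit Lyapunov functions are used for primal-dual dynamics in [9] and for a Newton-type iteration in [4]. Smirnov [10] applied vector Lyapunov functions to the barrier-projection method with the exponential transformation. That case lies outside the theorem considered here, and we know his paper only through its description in [6]. Our contribution is the scalar product (7) and the proof it gives.

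## 2 BARRIER-PROJECTION METHOD

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ x\in X=\{x\in P: g(x)=0\},\qquad P=\{x\in\mathbb R^n: x^i\ge 0,\ i\in\mathcal I\}, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice differentiable. Theorem 3.2 of [6] concerns $\mathcal I=\{1,\dots,n\}$; allowing free variables costs nothing. We write $L(x,u)=f(x)+u^\top g(x)$ for the Lagrangian, $g_x$ for the $m\times n$ Jacobian matrix of $g$, and $|\cdot|$ for the Euclidean norm.

A component-wise space transformation $x^i=\xi^i(y^i)$ enters the method only through the matrix

$$G(x)=\operatorname{diag}\big(\theta^1(x^1),\dots,\theta^n(x^n)\big),\qquad \theta^i(x^i)=\big(\dot\xi^i(y^i)\big)^2 .$$

For $i\notin\mathcal I$ we take $\theta^i\equiv1$. The next condition is $\mathbf C_3$ of [6], with the differentiability used there made explicit.

**C.** *For $i\in\mathcal I$ the function $\theta^i$ is differentiable, $\theta^i(s)>0$ for $s>0$, $\theta^i(0)=0$ and $\dot\theta^i(0)>0$.*

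The basic example is $\theta^i(s)=s$. If $\theta^i$ is given only for $s\ge0$, we continue it by $\dot\theta^i(0)s$ for $s<0$, so as to work in a full neighborhood of the solution. Section 5 shows that the continuation plays no role for nearby starting points in $P$ and small steps.

Fix $\tau>0$. The vector field $F(x)$ and the multiplier $u(x)$ are defined by

$$F(x)=G(x)L_x(x,u(x)),\qquad g_x(x)F(x)=\tau g(x). \tag{2}$$

The second equation is a linear system for $u(x)$ with the matrix $\Gamma(x)=g_x(x)G(x)g_x^\top(x)$. The continuous and discrete versions of the method are

$$\frac{dx}{dt}=-F(x),\qquad x(0)=x_0, \tag{3}$$

$$x_{k+1}=x_k-hF(x_k),\qquad u_k=u(x_k). \tag{4}$$

Eliminating $u$ turns them into formulas (16) and (24) of [6].

Let $x_*\in X$ and $u_*\in\mathbb R^m$. Let $N=\{i\in\mathcal I: x_*^i=0\}$ and $B=\{1,\dots,n\}\setminus N$. Put

$$A=g_x(x_*),\qquad \ell=L_x(x_*,u_*),\qquad H=L_{xx}(x_*,u_*),\qquad d_i=\theta^i(x^i_*),$$

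$$T=\{z\in\mathbb R^n: Az=0,\ \ z^i=0 \text{ for } i\in N\}.$$

Thus $d_i>0$ for $i\in B$ and $d_i=0$ for $i\in N$.

**Definition 1.** *We call $[x_*,u_*]$ a nondegenerate Kuhn–Tucker pair if*

*(i) the rows of $A$ and the coordinate vectors $e_i$, $i\in N$, are linearly independent;*

*(ii) $\ell^i=0$ for $i\in B$ and $\ell^i>0$ for $i\in N$;*

*(iii) $z^\top Hz>0$ for all nonzero $z\in T$.*

These are the hypotheses of [6, Theorem 3.2] written in coordinates. The cone conjugate to the cone of feasible directions of $P$ at $x_*$ is generated by the $e_i$, $i\in N$. So (i) is the constraint qualification, and (ii) is the Kuhn–Tucker condition with strict complementarity. The second-order condition in [6] is imposed on the nonzero vectors $Jw$ with $AJw=0$, where $J$ is diagonal and $J^2=G(x_*)$. These are exactly the nonzero vectors of $T$.

## 3 LOCAL CONVERGENCE

**Lemma 3.1** (Finsler, Debreu). *Let $a$ and $b$ be quadratic forms on $\mathbb R^n$. Suppose that $b\ge0$, and that $a(z)>0$ whenever $z\ne0$ and $b(z)=0$. Then $a+cb$ is positive definite for some $c>0$.*

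**Proof.** The open sets $\{z: a(z)+cb(z)>0\}$, $c=1,2,\dots$, increase with $c$ and cover the unit sphere. By compactness one of them contains it. $\square$

**Theorem 3.1.** *Let $[x_*,u_*]$ be a nondegenerate Kuhn–Tucker pair, let condition* **C** *hold and let $\tau>0$. Then there are a norm $\|\cdot\|$, an open ball $U$ about $x_*$ in this norm, and numbers $\mu,h_*>0$ with the following properties for every $x_0\in U$.*

*(a) Every solution of (3) extends to all $t\ge0$ and satisfies $\|x(t)-x_*\|\le e^{-\mu t}\|x_0-x_*\|$. In particular, $x_*$ is an asymptotically stable equilibrium.*

*(b) For each $0<h<h_*$ there is $q<1$ such that the iterates (4) satisfy $\|x_{k+1}-x_*\|\le q\|x_k-x_*\|$ and $|u_k-u_*|=O(q^k)$.*

**Proof.** By (i), the form $v^\top\Gamma(x_*)v=\sum_{i\in B}d_i\big((A^\top v)^i\big)^2$ vanishes only at $v=0$. Hence $\Gamma$ is invertible near $x_*$, so $u$ and $F$ are continuous near $x_*$ and differentiable at $x_*$. Since $G(x_*)\ell=0$ and $g(x_*)=0$, the solution of (2) at $x_*$ is $u(x_*)=u_*$, $F(x_*)=0$.

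Let $Q=F_x(x_*)$, and let $\lambda_i=\dot\theta^i(0)\ell^i>0$ for $i\in N$. Differentiate (2) at $x_*$. In each product one factor vanishes at $x_*$, so

$$AQz=\tau Az,\qquad (Qz)^i=\begin{cases}\lambda_iz^i, & i\in N,\\[2pt] d_i\big(Hz+A^\top u_x(x_*)z\big)^i, & i\in B.\end{cases} \tag{5}$$

Put $(z,w)_B=\sum_{i\in B}z^iw^i/d_i$. For $z\in T$ and any $w$, the last formula gives

$$(z,Qw)_B=z^\top\big(Hw+A^\top u_x(x_*)w\big)=z^\top Hw. \tag{6}$$

For $c>0$ define a scalar product and a norm on $\mathbb R^n$ by

$$\langle z,w\rangle=(z,w)_B+c\Big[(Az)^\top Aw+\sum_{i\in N}z^iw^i\Big],\qquad \|z\|^2=\langle z,z\rangle. \tag{7}$$

By (5),

$$\langle z,Qz\rangle=(z,Qz)_B+c\Big[\tau|Az|^2+\sum_{i\in N}\lambda_i(z^i)^2\Big]. \tag{8}$$

The bracket is nonnegative and vanishes only on $T$. On $T$ the first term is positive for $z\neq0$, by (6) and (iii). Lemma 3.1 therefore gives $c>0$ and $\mu>0$ such that $\langle z,Qz\rangle\ge2\mu\|z\|^2$ for all $z$.

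Now write $z=x-x_*$. Since $F(x)=Qz+o(\|z\|)$, there are a ball $U$ about $x_*$ and a number $M>\mu$ such that

$$\langle z,F(x)\rangle\ge\mu\|z\|^2,\qquad \|F(x)\|\le M\|z\|\qquad\text{for } x\in U. \tag{9}$$

Consequently, in $U$ the two versions of the method satisfy

$$\frac{d}{dt}\|z\|^2=-2\langle z,F(x)\rangle\le-2\mu\|z\|^2,$$

$$\|z-hF(x)\|^2\le(1-2h\mu+h^2M^2)\|z\|^2.$$

The first inequality keeps the trajectory in a compact part of $U$ and gives (a). The second gives (b) with $h_*=2\mu/M^2$ and $q=(1-2h\mu+h^2M^2)^{1/2}$, because $|u(x)-u_*|=O(\|z\|)$. $\square$

This completes the proof of the convergence theorem of [6]. The next two sections contain complements.

## 4 RATE OF CONVERGENCE AND STEPSIZE

The statement of [6, Theorem 3.2] does not specify its constants, but its proof does. They too can be obtained from (7).

Let $\lambda_*>0$ and $\lambda^*$ be the least and the greatest of the numbers

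$$\tau\ \ (\text{if } m\ge1),\qquad \lambda_i\ \ (i\in N),\qquad \frac{z^\top Hz}{(z,z)_B}\ \ (0\ne z\in T).$$

They are the extreme eigenvalues found in [6]. Put $\rho(h)=\max\{|1-h\lambda_*|,\,|1-h\lambda^*|\}$. Then $\rho(h)<1$ exactly when $0<h<2/\lambda^*$.

**Theorem 4.1.** *Let the assumptions of Theorem 3.1 hold.*

*(a) If $0<h<2/\lambda^*$ and $\rho(h)<q<1$, then for a suitable $c$ in (7) and all $x$ near $x_*$,*

$$\|x-hF(x)-x_*\|\le q\|x-x_*\|. \tag{10}$$

*Thus (4) converges locally at a linear rate for every fixed $0<h<2/\lambda^*$.*

*(b) Every solution of (3) which tends to $x_*$ satisfies $|x(t)-x_*|=O(e^{-\nu t})$ for each $0<\nu<\lambda_*$.*

**Proof.** Let $S=I_n-hQ$. By (5),

$$q^2\|z\|^2-\|Sz\|^2=a(z)+cb(z),$$

where

$$a(z)=q^2(z,z)_B-(Sz,Sz)_B,$$

$$b(z)=\big(q^2-(1-h\tau)^2\big)|Az|^2+\sum_{i\in N}\big(q^2-(1-h\lambda_i)^2\big)(z^i)^2 .$$

The form $b$ is nonnegative and vanishes only on $T$. By (5), $Q$ maps $T$ into itself. By (6), its restriction to $T$ is self-adjoint for $(\cdot,\cdot)_B$, with Rayleigh quotients in $[\lambda_*,\lambda^*]$. Hence $a(z)\ge(q^2-\rho(h)^2)(z,z)_B>0$ for nonzero $z\in T$. By Lemma 3.1 the operator norm of $S$ is less than $q$ for some $c$. Since $z-hF(x)=Sz+o(\|z\|)$ for $z=x-x_*$, we obtain (10).

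For (b), take $h=1/\lambda^*$ and $q=1-h\nu$ in (10). The Cauchy–Schwarz inequality gives, near $x_*$,

$$h\langle z,F(x)\rangle=\|z\|^2-\langle z,z-hF(x)\rangle\ge h\nu\|z\|^2 .$$

Therefore $d\|z\|^2/dt\le-2\nu\|z\|^2$ for all large $t$. $\square$

## 5 FEASIBILITY AND PARTICULAR CASES

In [6] the point $x_*$ is described as an isolated local solution, on the strength of a separate sufficiency theorem. We have not used this fact, and it follows from the convergence already proved.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, the ball $U$ can be chosen so that trajectories of (3) starting in $U\cap P$ stay in $P$. The same holds for the iterates (4) if $h$ is small enough. Moreover, $x_*$ is a strict local minimum of Problem (1), and $U$ contains no other local minimum.*

**Proof.** Shrink $U$ so that on it $x^i>0$ for $i\in\mathcal I\cap B$, and $|F^i(x)|\le K|x^i|$ for $i\in N$ with some $K>0$. This is possible because $\theta^i(s)=O(|s|)$ for $i\in N$. A step with $h\le1/K$ then preserves $x^i\ge0$. Along a trajectory, $e^{-2Kt}(x^i)^2$ does not increase for $i\in N$, so a coordinate which reaches zero stays there. This proves the first two assertions.

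Let $x_0\in U\cap X$ and $x_0\ne x_*$. Since $dg/dt=-\tau g$, a trajectory from $x_0$ stays in $X$. On it $g_xF=0$, and hence

$$\frac{df}{dt}=-f_x^\top F=-L_x^\top GL_x\le0 .$$

The inequality is strict at $t=0$, because $F(x_0)\ne0$ by (9). So $x_0$ is not a local minimum, and $f(x_0)>\lim_{t\to\infty}f(x(t))=f(x_*)$. $\square$

For $\mathcal I=\emptyset$, Theorem 3.1 is the convergence theorem for the stable gradient-projection method [6, Theorem 2.1].

General inequalities $r(x)\le0$ take the form (1) when written as $r(x)+p=0$, $p\ge0$, with $x$ free. Condition (i) then means that the gradients of the active constraints are linearly independent, and (ii) is again the Kuhn–Tucker condition with strict complementarity. The space $T$ consists of the pairs $[z,-r_x(x_*)z]$ with $z$ orthogonal to these gradients, so (iii) is the usual second-order condition. This gives [6, Theorem 4.1].

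Finally, $Q$ is nonsingular because the form (8) is positive definite. This is [6, Lemma 5.1], on which the analysis of the barrier-Newton method rests.

## 6 CONCLUSION

At a nondegenerate Kuhn–Tucker pair and under condition **C**, local convergence of both versions of the barrier-projection method follows from identity (8). Each assumption has a visible role. The constraint qualification defines the vector field. The inequality $\tau>0$, strict complementarity and $\dot\theta^i(0)>0$ make the bracket positive off $T$. The second-order condition makes the remaining term positive on $T$.
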